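# Constant-Rank Condition and Integrability of the Gradients: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Echagüe and Schuverdt (J. Optim. Theory Appl. 146:255–266, 2010) showed that, for $C^2$ data, Janin's constant-rank condition gives the strong second-order necessary condition for every KKT multiplier. We determine how far this extends to discontinuous gradients. Our constraints are continuous and have partial derivatives at every point, and all data admit second-order expansions at the minimizer. If the active gradients split into independent blocks of rank at most $r$, the conclusion holds when $r\le1$, or when the gradients belong to $L^q$ for some $q>r$. The exponent is optimal. For every $r\ge2$, we construct constraints of rank $r$, with gradients in $L^r$, that satisfy the constant-rank condition at every point of a neighborhood, although both the first-order and the second-order conclusions fail.

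**Keywords** Nonlinear programming · Constraint qualifications · Constant rank · Counterexamples

## 1 Introduction

Consider the problem

$$\min f(x),\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$. Given a feasible point $x^*$, put $A(x^*)=\{j:g_j(x^*)=0\}$. A *KKT multiplier* is a pair $(\lambda,\mu)$, with $\mu\ge0$ and $\mu^Tg(x^*)=0$, for which the Lagrangian $l=f+\lambda^Th+\mu^Tg$ satisfies $\nabla l(x^*)=0$.

A multiplier satisfies the *strong second-order necessary condition* (SSONC) if $d^T\nabla^2l(x^*)d\ge0$ on the cone

$$\tilde T(x^*)=\{d:\ Dh(x^*)d=0;\ \ \nabla g_j(x^*)^Td\le0,\ \ \mu_j\nabla g_j(x^*)^Td=0,\ j\in A(x^*)\}.$$

It satisfies the *weak* condition (WSONC) if the inequality holds on the subspace $T(x^*)$ orthogonal to all the active gradients.

Janin [1] introduced the constant-rank constraint qualification (CRCQ) and proved that it gives multipliers at local minimizers. Andreani, Echagüe and Schuverdt [2] proved that all these multipliers satisfy SSONC. They also obtained WSONC at KKT minimizers under the weak constant-rank condition (WCR) of [3]. The Mangasarian–Fromovitz condition (MFCQ) guarantees neither second-order condition [4, 5]. The later improvements of [2] that we know weaken the rank hypothesis and keep smooth data [6–9]. For first-order conditions, there is also a version for Lipschitz data, formulated with subgradients [10].

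Linear independence of the active gradients (LICQ) needs very little smoothness. By Halkin's theorem [11], it gives multipliers whenever the data are continuous near $x^*$ and differentiable at $x^*$. The definition of CRCQ also makes sense with very little smoothness, since it only requires the gradients to exist. However, the proofs in [1, 2] use the rank theorem, which requires continuous gradients. Is constant rank, like LICQ, sufficient by itself? If not, how much control of the gradients is needed?

We answer both questions for continuous constraints whose partial derivatives exist everywhere near $x^*$, assuming that the data have second-order expansions at $x^*$. Let $r$ be the least integer such that the active gradients split into independent blocks of rank at most $r$.

- The conclusion of [2] under CRCQ holds if $r\le1$, or if the gradients belong to $L^q$ for some $q>r$ (Theorem 3.1). The exponent does not depend on $n$ or on the number of blocks.
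- For each $r\ge2$, it fails with gradients in $L^r$. Multipliers may not exist, and when they exist, all of them may violate WSONC (Theorem 3.3).
- For each finite $q$, there is a problem of sufficiently large rank, with gradients in $L^q$, for which MFCQ and CRCQ hold and every multiplier violates WSONC (Theorem 3.4).

The closest constructions come from geometric analysis. Kaufman [12] mapped a cube onto a square with derivative of rank at most one. Hencl [13] constructed homeomorphisms in dimension $r+1$, of class $W^{1,q}$ with any prescribed $q<r+1$, whose Jacobian vanishes *almost* everywhere. Lower ranks are treated in [14, 15], and obstructions in [16]. These maps do not answer our question, because CRCQ prescribes the exact rank of every subfamily at *every* point. In fact, Proposition 3.1 shows that Hencl's phenomenon disappears for $q>r$ when no exceptional points are allowed.

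Section 2 fixes the assumptions. Section 3 contains the positive results and then the counterexamples. Section 4 gives the conclusions.

## 2 Definitions

The *active functions* at a feasible point $x^*$ are the $h_i$ and the $g_j$ with $j\in A(x^*)$. Our standing assumption is the following.

**(H)** The maps $h$ and $g$ are continuous near $x^*$. Each active function is Fréchet differentiable at $x^*$ and has finite partial derivatives at every point of a neighborhood of $x^*$.

Throughout, $\nabla\varphi$ is the vector of partial derivatives of a function $\varphi$, and $DG$ is the matrix of partial derivatives of a map $G$. Fréchet differentiability is not assumed away from $x^*$. Integrability refers to some bounded neighborhood of $x^*$.

**Definition 2.1** (Refs. [1, 3]) *CRCQ* holds at $x^*$ if the gradients of each subfamily of the active functions have the same rank at all points of a neighborhood of $x^*$. *WCR* holds if this is true for the whole family.

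**Definition 2.2** The *rank* of a family of active functions is the rank of its gradients at $x^*$. A partition of the family into blocks is *direct* if the ranks of the blocks add up to the rank of the family. The *total rank* is the rank of the family of all active functions. The *block rank* is the least $r$ such that this family has a direct partition into blocks of rank at most $r$.

Under LICQ the block rank is at most one. This remains true if equalities are then split into pairs of inequalities. A direct partition of a family induces a direct partition of each subfamily.

**Definition 2.3** A function $\varphi$ has a *second-order expansion* at $x^*$ if, for some symmetric matrix denoted by $\nabla^2\varphi(x^*)$,

$$\varphi(x^*+w)=\varphi(x^*)+\nabla\varphi(x^*)^Tw+\tfrac12w^T\nabla^2\varphi(x^*)w+o(|w|^2).$$

SSONC and WSONC are understood with these matrices.

## 3 Main Results

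Two propositions replace the rank theorem. The first uses the Sobolev inequality on spheres, a classical tool in the study of images of null sets; compare [17].

**Proposition 3.1** *Let $n>k\ge1$, let $O\subset\mathbb R^n$ be bounded and open, and let $G:O\to\mathbb R^{k+1}$ be continuous. Suppose that $DG$ exists and has rank at most $k$ at every point. Suppose also that $k=1$, or that $DG\in L^q(O)$ for some $q>k$. Then $G(\Pi\cap O)$ has measure zero for almost every translate $\Pi$ of each $(k+1)$-dimensional coordinate subspace.*

*Proof* We may take $q<\infty$. By Fubini's theorem, it suffices to treat $n=k+1$ and show that $G(O)$ is null.

A continuous map with partial derivatives is approximately differentiable almost everywhere, with approximate differential $DG$. Moreover, up to a null set, its domain is a countable union of measurable sets on which it is Lipschitz [18, 3.1.4 and 3.1.8]. Since $\det DG=0$, the area formula shows that these sets have null images. It remains to prove that $G$ maps null sets to null sets.

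The set $O$ is the union of the sets

$$W_j=\{x:\ B(x,1/j)\subset O,\ \ |G(x+se_i)-G(x)|\le j|s|\ \text{ for all } i \text{ and } |s|<1/j\}.$$

If $n=2$, two nearby points $x,x'\in W_j$ can both be compared with $(x_1',x_2)$. Thus $G$ is locally Lipschitz on $W_j$, and the proof is complete.

Let $n\ge3$. On almost every line parallel to an axis, $G$ is everywhere differentiable with integrable derivative, hence locally absolutely continuous. Therefore $G\in W^{1,q}_{\rm loc}(O)$. Take a null set $Z\subset W_j$ and $\eta>0$. Choose an open set $O'$ with $Z\subset O'\subset O$ and $\int_{O'}(1+|DG|^q)<\eta$. Put $Z_i=\{x\in Z:B(x,1/i)\subset O'\}$.

Let $\varepsilon<1/i$, and let $x_1,\dots,x_N\in Z_i$ have images at mutual distances at least $\varepsilon$. Define

$$\varphi_\nu=\big(1-2|G-G(x_\nu)|/\varepsilon\big)_+.$$

The sets $\{\varphi_\nu>0\}$ are disjoint, and $\varphi_\nu(x_\nu+se_1)\ge1/2$ for $0<s<\varepsilon/(4j)$. Since $q>n-1$, the Sobolev inequality on $S_s=\partial B(x_\nu,s)$ gives, for almost every such $s$,

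$$2^{-q}\le\max_{S_s}\varphi_\nu^q\le Cs^{1-n}\int_{S_s}\big(\varphi_\nu^q+s^q|\nabla\varphi_\nu|^q\big)\le Cs^{1-n}\int_{S_s\cap\{\varphi_\nu>0\}}(1+|DG|^q).$$

The constants depend only on $n$ and $q$. Multiplying by $s^{n-1}$, integrating in $s$ and summing over $\nu$, we obtain $N\varepsilon^n\le Cj^n\eta$. A maximal family of such points shows that $G(Z_i)$ has outer measure at most $Cj^n\eta$. Let $i\to\infty$ and then $\eta\to0$. □

The next proof ends with the cup-product argument of Lusternik–Schnirelmann theory. We use singular cohomology with coefficients in $\mathbb Z_2$; see [19].

**Proposition 3.2** *Assume (H). Let a family $K$ of active functions have a direct partition $K_1,\dots,K_s$. Suppose that the gradients of each $K_a$ have constant rank $k_a$ near $x^*$, and that either $k_a\le1$ or these gradients belong to $L^q$ for some $q>k_a$. If $d$ is orthogonal to all the gradients of $K$ at $x^*$, then there are points*

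$$\xi(t)=x^*+td+o(t),\qquad t\downarrow0,$$

*at which all the functions of $K$ vanish.*

*Proof* Assume $x^*=0$ and $d\ne0$, and use maximum norms. The functions in a block of rank zero vanish near $0$, so we discard these blocks. If none remains, take $\xi(t)=td$.

Write the functions of $K_a$ as $F^a=(u^a,v^a)$, where $u^a$ consists of $k_a$ functions with independent gradients at $0$. Put $u=(u^1,\dots,u^s)$ and $k=\sum k_a$. Since the partition is direct, $Du(0)$ has a right inverse $B$. We identify $(z,t)=(z_1,\dots,z_s,t)\in\mathbb R^k\times\mathbb R$ with $Bz+td$. Then

$$u(z,t)=z+o(|z|+|t|). \tag{2}$$

For small $\rho>0$, we have $|u-z|\le(|z|+t)/4$ on $X=[-\rho,\rho]^k\times[0,\rho]$. It suffices to find a common zero on the top face $\{t=\rho\}$, because (2) then gives $z=o(\rho)$.

Divide $X$ into cubes of side $\rho/N$. Consider the subcomplexes

$$A_a=\{|z_a|=\rho\},\qquad Q_a=\{t=0,\ z_b=0\text{ for }b\ne a\}.$$

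Let $L_a$ be the union of the closed cells on which $F^a$ has no zero. Then $A_a\subset L_a$. Let $\theta_a$ be the generator of $H^{k_a}(X,A_a)$. It is the pullback by $z_a$ of the generator of $H^{k_a}(\mathbb R^{k_a},\mathbb R^{k_a}\setminus\{0\})$. We claim that

$$\theta_a\text{ restricts to zero on }(L_a,A_a). \tag{3}$$

Choose $\varepsilon>0$ such that $|F^a|>4\varepsilon$ on $L_a$. On $Q_a$, the map $u^a$ vanishes only at the origin. Hence there is $0<\eta<\min\{\varepsilon,\rho/8\}$ such that $|u^a|\le2\eta$ implies $|v^a|<\varepsilon$ on $Q_a$.

Let $S$ be the $(k_a+1)$-skeleton of $X$. Take also a fine cubical grid in $\mathbb R^n$, parallel to the original axes. By Proposition 3.1, we can translate this grid so that, near $X$, its $(k_a+1)$-skeleton has null image under each map $(u^a,v^a_j)$.

Push $S$ into that skeleton by successive radial projections in the faces of higher dimension. At each stage, the image of $S$ is a compact Lipschitz image of a $(k_a+1)$-dimensional complex, so a center of projection outside it exists. Every point stays in its grid cube. Composing with $F^a$, and taking the grid fine enough, we obtain a continuous map $(\tilde u,\tilde v)$ on $S$, within $\eta$ of $F^a$, such that every $(\tilde u,\tilde v_j)(S)$ is null.

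By Fubini's theorem, there is $y$ with $|y|<\eta$ such that each $\tilde v_j(\tilde u^{-1}(y))$ is null. Choose $\varepsilon'\in(2\varepsilon,3\varepsilon)$ that is not a value of $|\tilde v|$ on $\tilde u^{-1}(y)$. This fiber splits into two disjoint compact sets: $Z'$, where $|\tilde v|<\varepsilon'$, and $Z''$, where $|\tilde v|>\varepsilon'$. (If $v^a$ has no components, then $Z''=\emptyset$.) Our choices give

$$Z'\cap L_a=\emptyset,\qquad Z''\cap Q_a=\emptyset.$$

On $A_a\cap S$, we have $|\tilde u-y-z_a|<\rho$. By a linear homotopy, $\theta_a|_S$ is therefore also the pullback of the generator by $\tilde u-y$. Thus it comes from

$$H^{k_a}(S,S\setminus(Z'\cup Z''))\cong H^{k_a}(S,S\setminus Z')\oplus H^{k_a}(S,S\setminus Z'').$$

Write $\theta_a|_S=\theta'+\theta''$ accordingly. Passing to the $(k_a+1)$-skeleton does not change cohomology in degree $k_a$. Hence restriction from $(S,A_a\cap S)$ to $(Q_a,\partial Q_a)$ is an isomorphism in this degree. Since $Z''$ misses $Q_a$, we get $\theta''=0$. Since $Z'$ misses $L_a$, claim (3) follows.

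By (3), each $\theta_a$ lifts to $H^{k_a}(X,L_a)$. The product $\theta_1\smile\cdots\smile\theta_s$ therefore lifts to $H^k(X,\bigcup_aL_a)$. On the top face, relative to its boundary, this product is the nonzero generator. So the sets $L_a$ do not cover the top face. A point that is not covered lies within $\rho/N$ of a zero of each $F^a$. Letting $N\to\infty$ gives a common zero. □

We can now extend [2, Theorem 3.1]. The passage from tangent directions to SSONC is known; see [7].

**Theorem 3.1** *Let $x^*$ be a local minimizer of (1) at which $f$ is Fréchet differentiable. Suppose that (H) and CRCQ hold, with block rank $r$. Suppose also that $r\le1$, or that the active gradients belong to $L^q$ for some $q>r$. Then KKT multipliers exist. If $f$ and the active functions have second-order expansions at $x^*$, every multiplier satisfies SSONC.*

*Proof* Take $d$ with $Dh(x^*)d=0$ and $\nabla g_j(x^*)^Td\le0$ for $j\in A(x^*)$. Apply Proposition 3.2 to the family $K$ of active functions whose gradients at $x^*$ are orthogonal to $d$. For small $t$, all the other inequalities hold strictly at $\xi(t)$. Thus $\xi(t)$ is feasible and $\nabla f(x^*)^Td\ge0$. Farkas' lemma gives a multiplier.

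Fix any multiplier and $d\in\tilde T(x^*)$. Every $g_j$ with $\mu_j>0$ belongs to $K$. Consequently,

$$0\le f(\xi(t))-f(x^*)=l(\xi(t))-l(x^*)=\tfrac12t^2d^T\nabla^2l(x^*)d+o(t^2).$$

Divide by $t^2$ and let $t\downarrow0$. □

**Theorem 3.2** *Let $x^*$ be a local minimizer at which $f$ and the active functions have second-order expansions. Suppose that (H) and WCR hold, with total rank $r$. Suppose also that $r\le1$, or that the active gradients belong to $L^q$ for some $q>r$. Then every KKT multiplier satisfies WSONC. If there are only equality constraints, multipliers exist.*

*Proof* Repeat the preceding proof for $d\in T(x^*)$, with all the active functions in a single block. □

We turn to the counterexamples. Fix $r\ge2$ and put $e=(r+1)^{-1/2}(1,\dots,1)\in\mathbb R^{r+1}$. Let $P$ be the orthogonal projection onto $e^\perp$, which we identify with $\mathbb R^r$. We describe a point $x$ by

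$$y=Px,\qquad t=e^Tx.$$

Cubes will be taken in the coordinates $(y,t)$. Partial derivatives are always taken along the original axes $e_1,\dots,e_{r+1}$.

If $U$ is a $C^1$ submersion and $V$ is a $C^1$ function whose gradient is a combination of the gradients of $U$, then $V$ is constant along the level curves of $U$. The next proposition produces an arbitrary prescribed change of $V$ across a cube, while keeping this dependence of the gradients at every point.

**Proposition 3.3** *For each $b\in C_c^\infty(\mathbb R^r)$, there are an integer $M$ and continuous maps $U:\mathbb R^{r+1}\to\mathbb R^r$ and $V:\mathbb R^{r+1}\to\mathbb R$, of class $C^\infty$ outside a segment of the $t$-axis, such that:*

(i) *the support of $b$ lies in $(1-M,M-1)^r$, and outside the cube $[1-M,M-1]^{r+1}$ we have $U=y$, with $V=b(y)$ for $t>0$ and $V=0$ for $t\le0$;*

(ii) *at every point, $DU$ exists and has rank $r$, and $\nabla V=DU^Tc$ for some vector $c=c(x)$ with $|c|\le M$;*

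(iii) *$DU\in L^r_{\rm loc}$.*

*Proof* Put

$$\varepsilon_k=2^{-3k-10},\qquad\rho_k=2^{-2k-4},\qquad\|b\|=\sup|b|+\sup|\nabla b|.$$

The assertion is invariant under dilations and under multiplication of $b$ by a constant. We may thus assume that $b\ne0$, $\|b\|\le\varepsilon_0$ and $\operatorname{supp}b\subset B(0,\varepsilon_0)$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$, vanishes outside $(-1,1)$ and satisfies $|\chi'|\le4$. Constants $C$ do not depend on $k$.

*Step 1: a tree of functions.* We build a tree with root function $b$ and root point $0$. A node $I$ of level $k$ carries a nonzero smooth function $b_I$ and a point $z_I$ with

$$\|b_I\|\le\varepsilon_k,\qquad\operatorname{supp}b_I\subset B(z_I,\varepsilon_k).$$

Use a partition of unity to write $b_I=\phi_1+\dots+\phi_N$, with each $\phi_i\neq0$ supported in a ball of radius $\varepsilon_{k+1}$ centered in $\operatorname{supp}b_I$. The children of $I$ carry the ordered list $\phi_1/L,\dots,\phi_N/L$, repeated $L$ times, together with the corresponding centers.

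For large $L$, each child has norm at most $\varepsilon_{k+1}$ and each initial partial sum has norm at most $2\varepsilon_k$. The children add up to $b_I$, and their supports lie in $\operatorname{supp}b_I$. Let $N_k$ be the number of nodes of level $k$.

*Step 2: a thin Cantor set.* Identify each node of level $k$ with an interval $I=[\tau_I-\delta_k,\tau_I+\delta_k]$. The root is $[-1/2,1/2]$. The children of $I$ are disjoint and are placed, in their order, in the middle half of $I$. For $k\ge1$, we require

$$\delta_k\le\exp(-2^kN_{k+1}). \tag{4}$$

Let $E$ be the set of points that belong to an interval of every level. It is compact and null. Put $d_E(\tau)=\operatorname{dist}(\tau,E)$.

Each bounded gap of $E$ separates two consecutive children of some node. The nodes of level $k$ account for at most $N_{k+1}$ gaps, each of length at most $2\delta_k$. Since $\log(1+a)\le\sqrt a$ for $a\ge0$,

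$$\int_{-1}^1\log(1+1/d_E)\,d\tau\le C+C\sum_kN_{k+1}\sqrt{\delta_k}<\infty. \tag{5}$$

Let $\Delta\subset S^{r-1}$ consist of the points $\pm Pe_i/|Pe_i|$. They are distinct because $r\ge2$. There are smooth functions $\beta_k:S^{r-1}\times\mathbb R\to[0,1]$, even in the first variable, such that

$$\beta_k=0\text{ on }\Delta\times E,\qquad\operatorname{meas}\{\beta_k\ne1\}\le\delta_k^{r+1},\qquad\|\nabla\beta_k\|_{L^r}\le\delta_k. \tag{6}$$

To see this, cover $\Delta\times E$ by $2(r+1)N_j$ closed balls of radius $\delta_j$, with $j$ large. For each ball, take the function that is $0$ within distance $2\delta_j$ of its center, is $1$ beyond distance $\sqrt{\delta_j}$, and is affine in the logarithm of the distance in between. The manifold has dimension $r$, so the minimum $\beta$ of these functions satisfies

$$\int|\nabla\beta|^r\le CN_j\big(\log(1/\delta_j)\big)^{1-r},\qquad\operatorname{meas}\{\beta\ne1\}\le CN_j\delta_j^{r/2}.$$

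Both bounds tend to zero by (4). Smoothing $\beta$ and averaging over antipodal points gives (6).

*Step 3: the maps $w$ and $\Gamma$.* Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,-1]$ and $H=1$ on $[1,\infty)$. Define

$$w_k(z,\tau)=\sum_{I\text{ of level }k}b_I(z)\,H\Big(\frac{\tau-\tau_I}{\delta_k}\Big).$$

For $\tau\in I$, the contribution of the children of $I$ to $w_{k+1}$ is a convex combination of two consecutive partial sums. Hence $\|(w_{k+1}-w_k)(\cdot,\tau)\|\le3\varepsilon_k$ for all $\tau$.

It follows that $w_k$ converges to a continuous function $w$, of class $C^1$ in $z$, with $|\nabla_zw|\le1$. We have $w=b$ for $\tau\ge1/2$, and $w=0$ if $\tau\le-1/2$ or $z\notin\operatorname{supp}b$.

The compact sets $F_k=\bigcup_{I\text{ of level }k}(\operatorname{supp}b_I\times I)$ decrease. Outside $F_k$, we have $w=w_k$ and $\partial_\tau w_k=0$.

Denote the parent of $I$ by $I^-$, and set

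$$\Gamma(z,\tau)=z+\sum_{k\ge1}\ \sum_{I\text{ of level }k}(z_I-z_{I^-})\,\chi\Big(\frac{|z|}{\rho_k}\Big)\chi\Big(\frac{\tau-\tau_I}{\delta_k}\Big). \tag{7}$$

This map is continuous, of class $C^1$ in $z$, and smooth where $z\ne0$. For each $\tau$, at most one term of each level is nonzero. Hence $D_z\Gamma$ differs from the identity by at most $\sum_{k\ge1}4\varepsilon_{k-1}/\rho_k=1/2$, and each $\Gamma(\cdot,\tau)$ is a diffeomorphism.

If $(z',\tau)\in\bigcap_kF_k$, then $\tau\in E$, and the telescoping sum (7) gives $z'=\Gamma(0,\tau)$. Consequently,

$$z\ne0\ \Longrightarrow\ w\text{ is smooth and independent of }\tau\text{ near }(\Gamma(z,\tau),\tau). \tag{8}$$

*Step 4: a radial deformation.* The derivative $\partial_\tau\Gamma$ is large near $\{0\}\times E$. We make the region where this happens small, while leaving the rays over $\Delta\times E$ unchanged.

Choose smooth $1$-Lipschitz functions $\sigma_k$ with $d_E+\delta_k/4\le\sigma_k\le d_E+\delta_k$. For $y=s\omega$, with $s\ge0$ and $\omega\in S^{r-1}$, define $Y(y,\tau)=R\,\omega$, where

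$$R=s+\chi(\tau)\sum_{k\ge1}2\rho_k\,\chi(2^ks)\,\beta_k(\omega,\tau)\,\frac{s}{s+\sigma_k(\tau)}. \tag{9}$$

The series converges uniformly and is locally finite for $s>0$. So $Y$ is continuous, vanishes for $y=0$ and is smooth for $y\ne0$. Moreover,

$$R\ge s,\qquad\partial_sR\ge1-\sum_{k\ge1}2^{k+3}\rho_k=\tfrac12.$$

In polar coordinates, we obtain $\det D_yY=(R/s)^{r-1}\partial_sR>0$ for $y\ne0$.

*Step 5: definition of $U$ and $V$.* Choose a positively homogeneous function $\psi$ of degree one on $\mathbb R^r$, smooth outside $0$, with $\psi(\pm Pe_i)=\pm e^Te_i$. Put

$$\tau=t-\psi(y),\qquad U=\Gamma(Y(y,\tau),\tau),\qquad V=w(U,\tau).$$

The change of variables $x\mapsto(y,\tau)$ is bi-Lipschitz, preserves measure, and is a smooth diffeomorphism outside the $t$-axis. If $|y|>1$ or $|\tau|>1$, then $U=y$. Property (i) follows for large $M$.

Outside the $t$-axis, $U$ is a smooth submersion. By (8), $V$ is smooth there and

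$$\nabla V=DU^T\nabla_zw(U,\tau). \tag{10}$$

Now let $x$ be on the $t$-axis. By the choice of $\psi$, the point $x+\alpha e_i$ has $y=\alpha Pe_i$ and the same $\tau$ as $x$. If $\tau\in E$, then (6) gives $R=s$ on this line. If $\tau\notin E$, then $\sigma_k(\tau)\ge d_E(\tau)>0$, so the series for $R/s$ converges uniformly down to $s=0$.

In both cases, since the $\beta_k$ are even, $Y(\alpha Pe_i,\tau)/\alpha$ tends to $\gamma_iPe_i$ as $\alpha\to0$, for some finite $\gamma_i\ge1$. Therefore

$$\partial_iU(x)=\gamma_i\,D_z\Gamma(0,\tau)Pe_i.$$

These vectors span $\mathbb R^r$. Since $\tau$ is constant on each of these lines, (10) holds at $x$ too. This proves (ii).

*Step 6: integrability.* It suffices to work in the set $\{0<s<1,\ |\tau|<1\}$. Differentiating (9), and using $\sigma_k\ge d_E$ and $\sigma_k\ge\delta_k/4$, we get

$$|DY|\le C+C\sum_k\rho_k\Big(2^k+\frac1{s+d_E}+\frac{|\nabla\beta_k|}{\delta_k}\Big).$$

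We have $\int_0^1s^{r-1}(s+d_E)^{-r}ds\le\log(1+1/d_E)$. Thus (5) and (6) give $DY\in L^r$. Since $D_z\Gamma$ is bounded, it remains to estimate $(\partial_\tau\Gamma)(Y,\tau)$.

The contribution of level $k$ to this derivative is bounded by $1/\delta_k$. It vanishes unless $R<\rho_k$ and $\tau$ lies in an interval of level $k$. On these intervals, $\chi(\tau)=1$ and $\sigma_k\le3\delta_k$.

Suppose that $\tau$ is in such an interval, $\beta_k(\omega,\tau)=1$ and $s\ge3\delta_k$. If $s\le2^{-k-1}$, the $k$th term of (9) is at least $\rho_k$. Otherwise $R\ge s>\rho_k$. In both cases the contribution vanishes.

It is therefore confined to points of these intervals with $s<3\delta_k$ or $\beta_k\ne1$. By (6), this set has measure at most $CN_k\delta_k^{r+1}$. The $L^r$ norm of the contribution is then at most $C(N_k\delta_k)^{1/r}$, which is summable by (4). This proves (iii). □

*Remark 3.1* The function $w$ imitates the occupation density of a curve [20]: $w(z,\cdot)$ changes only at times when $\Gamma(0,\cdot)$ visits $z$. Concentrating the variation of a map on a Cantor set is an old idea, used for instance in [12]. Logarithmic cutoffs around sets of zero capacity are also classical; see [17].

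We now assemble small copies of $(U,V)$ into a map that agrees with the identity to infinite order at the origin, although its Jacobian is singular at every other point.

**Proposition 3.4** *There is a continuous map $\Phi=(u,v)$, from a neighborhood of $0\in\mathbb R^{r+1}$ to $\mathbb R^r\times\mathbb R$, such that:*

(i) *$|u(x)-y|+|v(x)-t|\le C\exp(-1/(2|x|))$;*

(ii) *$D\Phi$ exists everywhere and belongs to $L^r$, and $\Phi$ is of class $C^1$ outside a closed set formed by the origin and countably many segments;*

(iii) *for $x\ne0$, $Du(x)$ has rank $r$ and $\nabla v(x)=Du(x)^Tc(x)$, with $|c(x)|\le C$.*

*Proof* Take $0\le b\in C_c^\infty(\mathbb R^r)$ with $\sum_{\nu\in\mathbb Z^r}b(y-\nu)=1$. Let $U,V,M$ be given by Proposition 3.3. For $j\ge j_0$, with $j_0$ large, put

$$t_j=\frac1{\log j},\qquad\ell_j=t_j-t_{j+1},\qquad R_j=\frac1{\log(1/t_j)},\qquad\kappa_j=\frac{\ell_j}{(2M)^{r+1}}.$$

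Divide the layer $\{t_{j+1}\le t\le t_j\}$ into $(2M)^r$ slabs of thickness $2M\kappa_j$, one for each class of $\mathbb Z^r$ modulo $2M$. Tile each slab by cubes $Q$ whose centers $x_Q$ have $y=\kappa_j\nu$, with $\nu$ in the corresponding class. With $\zeta(y)=\min\{1,(2-|y|)_+\}$, define

$$a_Q=\ell_j\,\zeta(\kappa_j\nu/R_j),\qquad b_Q(y)=a_Q\,b(y/\kappa_j-\nu).$$

Let $B_j$ be the sum of the $b_Q$ over layer $j$. Then $0\le B_j\le\ell_j$, with $B_j=\ell_j$ for $|y|\le R_j/2$ and $B_j=0$ for $|y|\ge3R_j$. Since $\zeta$ is Lipschitz and $\sum_\nu\nabla b(\cdot-\nu)=0$, we have $|\nabla B_j|\le C\ell_j/R_j$. Also,

$$\sum_j\ell_j/R_j\le\int_0^1\log(1/t)\,dt<\infty.$$

Let $G_Q$ be the sum of the $b_{Q'}$ over all slabs below the slab of $Q$. It consists of $\sum_{i>j}B_i$ and a part of layer $j$, whose gradient is $O(\ell_j/\kappa_j)=O(1)$. So $G_Q$ is of class $C^1$, with gradient bounded independently of $Q$.

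On a cube with $a_Q\ne0$, define

$$u(x)=\kappa_j\nu+\kappa_jU\Big(\frac{x-x_Q}{\kappa_j}\Big),\qquad v(x)=G_Q(u(x))+a_QV\Big(\frac{x-x_Q}{\kappa_j}\Big).$$

On the other cubes, put $u=y$ and $v=G_Q(y)$. By Proposition 3.3(i), near any point of a common face we have $u=y$, and $v$ is the same $C^1$ function of $y$ on both sides.

Extend the map by $\Phi(-x)=-\Phi(x)$, and by $\Phi=(y,0)$ on $\{t=0\}$. Since $R_j\to0$, we have $\Phi=(y,0)$ near every nonzero point of $\{t=0\}$. The cubes with $a_Q\ne0$ accumulate only at the origin.

In layer $j$, we have

$$u=y+O(\ell_j),\qquad v=\sum_{i>j}B_i(y)+O(\ell_j),\qquad\ell_j\le\frac1{j+1}\le e^{-1/t}.$$

Moreover, since $t_i=e^{-1/R_i}$,

$$0\le t_{j+1}-\sum_{i>j}B_i(y)\le\sum_{i:\,R_i<2|y|}\ell_i\le e^{-1/(2|y|)}.$$

This proves (i), and hence differentiability at $0$. Property (iii) follows from Proposition 3.3(ii), because $\nabla G_Q$ and $a_Q/\kappa_j$ are uniformly bounded. Finally, the mean of $|Du|^r$ over $Q$ is bounded independently of $Q$. Together with (iii), this gives (ii). □

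The next theorem shows that the exponent in Theorems 3.1 and 3.2 cannot be lowered, even to the endpoint.

**Theorem 3.3** *Let $r\ge2$ and $s>r$. Let $\varphi_1,\dots,\varphi_s$ be $C^2$ functions of $(y,t)\in\mathbb R^r\times\mathbb R$ that vanish at $0$. Suppose that $\partial_t\varphi_i(0)=0$ for all $i$ and that any $r$ of their gradients at $0$ are independent. Then the functions $\varphi_i\circ\Phi$ satisfy (H) and CRCQ at $0$, with total rank and block rank $r$. Their gradients belong to $L^r$, and they have the same second-order expansions as the $\varphi_i$.*

*Each of the following occurs at a strict local minimizer of a problem with such constraints and a polynomial objective:*

(a) *there are only equalities, and no KKT multiplier exists;*

(b) *there are only equalities, multipliers exist, and all of them violate WSONC;*

(c) *MFCQ holds, and some multiplier violates WSONC.*

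*Proof* Assumption (H), the integrability and the expansions follow from Proposition 3.4(i)–(ii). Put $c(0)=0$. At every point, including the origin,

$$\nabla(\varphi_i\circ\Phi)(x)=Du(x)^T\big[\nabla_y\varphi_i(\Phi(x))+\partial_t\varphi_i(\Phi(x))\,c(x)\big].$$

The matrix $Du(x)^T$ is injective. As $x\to0$, the vector in brackets tends to $\nabla_y\varphi_i(0)\in\mathbb R^r$. Hence each subfamily of $k$ gradients has rank $\min\{k,r\}$ at every point near $0$. This proves CRCQ and the assertions about the ranks.

For (a) and (b), take

$$h=(u_1,\ \dots,\ u_r,\ u_1+\dots+u_r+v^3).$$

A point is feasible exactly when $\Phi(x)=0$, so the origin is an isolated feasible point. We have $T(0)=\mathbb Re$ and $\nabla^2h_i(0)=0$ for all $i$. For $f=t$, there is no multiplier. For $f=-|x|^2$, zero is a multiplier, and every multiplier gives $e^T\nabla^2l(0)e=-2$.

For (c), take

$$g=(-u_1,\ \dots,\ -u_r,\ -u_1-\dots-u_r-2v^2),\qquad f=y_1+\dots+y_r+t^2.$$

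MFCQ holds along the direction $y=(1,\dots,1)$, $t=0$. At feasible points, $y_i\ge-o(|x|^2)$, so $f\ge\sum_i|y_i|+t^2-o(|x|^2)$. Thus the origin is a strict local minimizer. The multiplier $(0,\dots,0,1)$ gives $l=-t^2+o(|x|^2)$. □

*Remark 3.2* For smooth equality constraints, WCR gives the same conclusions as CRCQ [2, Theorem 3.3]. Here the two conditions behave differently. The system $h=(u_1,\dots,u_r,v^3)$ satisfies WCR, has block rank one and gradients in $L^r$, and has no multiplier for $f=t$. By Theorem 3.1, this cannot happen under CRCQ with block rank one. So the total rank in Theorem 3.2 cannot be replaced by the block rank.

Under MFCQ, one might still hope that *some* multiplier satisfies WSONC. We rule this out by using two copies of $\Phi$ to impose constant rank on an example of the kind found by Arutyunov [4] and Anitescu [5].

**Theorem 3.4** *For each $r\ge2$, there is a problem in $\mathbb R^{2r+2}$, with linear objective, having a strict local minimizer at which (H), MFCQ and CRCQ hold, with total rank $2r$. The constraints have second-order expansions there and gradients in $L^r$. Multipliers exist, and all of them violate WSONC.*

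*Proof* Write a point as $X=(x,x')$, and put $z=(y,y')\in\mathbb R^{2r}$ and $w=(t,t')\in\mathbb R^2$. Take unit vectors $p_1,p_2,p_3\in\mathbb R^2$ at mutual angles $2\pi/3$, and let

$$Q_i(w)=(p_i^Tw)^2-\tfrac23|w|^2.$$

Each $Q_i$ has negative trace, while $\max_iQ_i(w)\ge|w|^2/12$.

Define $\tilde Q_i$ by replacing the monomial $w_1w_2$ in $Q_i$ with

$$\pi(w)=\frac{(w_1w_2)^3}{(w_1w_2)^2+|w|^6},\qquad\pi(0)=0.$$

We have $|\pi(w)-w_1w_2|\le|w|^3/2$ and $|\nabla\pi(w)|\le C|w|$, and $\nabla\pi=0$ on both axes. Hence $\tilde Q_i$ is of class $C^1$, $\tilde Q_i=Q_i+O(|w|^3)$, and

$$\partial_k\tilde Q_i(w)=0\quad\text{whenever }w_k=0. \tag{11}$$

Fix a unit vector $a\in\mathbb R^{2r}$. For $1\le i\le3$ and $1\le j\le2r$, choose $a_{ij}\in\mathbb R^{2r}$ such that

$$\sum_ja_{ij}=-a,\qquad a^Ta_{ij}<0,$$

and such that any $2r$ of these vectors are independent. A generic choice near $-a/(2r)$, subject to the three sums, has these properties. Indeed, a set of $2r$ vectors either is a whole group with the same $i$, which can be a basis, or is not restricted by the sums. Define

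$$f(X)=a^Tz,\qquad g_{ij}(X)=a_{ij}^T\big(u(x),u(x')\big)+\tilde Q_i\big(v(x),v(x')\big).$$

The gradient of $g_{ij}$ is the image of a vector $a_{ij}+o(1)$ under the injective matrix $\operatorname{diag}(Du(x),Du(x'))^T$. By (11), this is also true when $x=0$ or $x'=0$. So CRCQ holds with rank $2r$, and the gradients belong to $L^r$. Moreover,

$$g_{ij}=a_{ij}^Tz+Q_i(w)+O(|X|^3), \tag{12}$$

and MFCQ holds along the direction $(z,w)=(a,0)$.

At a feasible point, summing (12) over $j$ gives $f\ge r|w|^2/6-O(|X|^3)$. If also $f\le0$, then $|f|+|w|^2=O(|X|^3)$. The numbers $a_{1j}^Tz$ are then bounded above by $O(|X|^3)$ and add up to $-f$, so $|z|=O(|X|^3)$. Near the origin, this forces $X=0$. Thus the origin is a strict local minimizer.

The choice $\mu_{1j}=1$, $\mu_{2j}=\mu_{3j}=0$ is a multiplier. Every multiplier is nonzero, because $a\ne0$. By (12), its Lagrangian Hessian has negative trace on $T(0)=\{z=0\}$, so WSONC fails. □

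## 4 Conclusions

Unlike linear independence, the constant-rank condition is not a constraint qualification under assumption (H) alone. Over all systems of block rank $r\ge2$ that satisfy (H), have second-order expansions and have gradients in $L^q$, it is a first-order and a strong second-order constraint qualification exactly when $q>r$. For block rank at most one, no integrability is needed. The results of [2] on WCR have the same threshold, with the total rank in place of the block rank.

Two questions remain open. The threshold is optimal for each block rank, but a particular pattern of linear dependences might allow a smaller exponent. Also, in Theorem 3.4 the exponent is half of the rank. We do not know the optimal exponent for the existence of one multiplier satisfying WSONC when MFCQ and CRCQ both hold.
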